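# Optimal Convergence Rates for Projected Stochastic Gradient Langevin Algorithms on Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected stochastic gradient Langevin algorithm (PSGLA) samples from a Gibbs distribution on a convex set by alternating noisy gradient steps with projections. For non-convex losses on a general compact convex set, the best available bound on its error after $T$ steps is $O(T^{-1/4}(\log T)^{1/2})$ in $1$-Wasserstein distance. Rates near $T^{-1/2}$ have required a polyhedral or smooth boundary. We prove that on every compact convex set with non-empty interior, the error is $O(T^{-1/2}(\log T)^{1/2})$ with a constant step size and $O(T^{-1/2})$ with decreasing step sizes. These bounds hold in total variation, need only second moments of the gradient noise, and allow dependent data. Matching lower bounds show that both rates are optimal for the algorithm, even in $1$-Wasserstein distance.

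## 1. Introduction

Adding Gaussian noise to stochastic gradient descent turns an optimizer into a sampler. The resulting Langevin algorithms are standard tools for Monte Carlo sampling (Roberts and Tweedie, 1996), Bayesian learning (Welling and Teh, 2011), and non-convex optimization (Raginsky et al., 2017). When the variable must stay in a convex set, the simplest approach is to project after every step. The projection piles up probability on the boundary, where the target distribution has none. This paper determines how the resulting error depends on the step size $\eta$ and the number of steps $T$.

**Related Work.** Bubeck et al. (2018) analyzed the projected algorithm for convex losses with exact gradients. In dimension $n$, their bound gives total variation error $\epsilon$ after $\tilde O(n^{12}\epsilon^{-12})$ steps. Lehec (2023) treated non-smooth convex losses in Wasserstein distance. Brosse et al. (2017) and Gürbüzbalaban et al. (2024) replaced the projection by a penalty.

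Our starting point is the main theorem of Lamperski (2021). It gives the $1$-Wasserstein rate $O(T^{-1/4}(\log T)^{1/2})$ for non-convex losses, compact convex sets, and IID data with sub-Gaussian gradient noise. The exponent $1/4$ comes from a pathwise comparison with a reflected diffusion, based on an inequality of Tanaka (1979). We know of no faster rate for general convex sets.

Faster rates are known for special boundaries. Zheng and Lamperski (2022) obtained $O(T^{-1/2}\log T)$ for possibly unbounded polyhedra and $L$-mixing data. Their bound contains a geometric constant that is exponential in the rank of the constraint matrix. They left open both non-polyhedral sets and decreasing step sizes. For smooth domains, weak approximation of order nearly $1/2$ goes back to Costantini et al. (1998). Ni et al. (2026) studied $C^5$ losses on possibly non-convex $C^5$ domains, with bounded IID gradient noise. They proved a finite-horizon $1$-Wasserstein error of $O(\sqrt\eta\log(1/\eta))$ and a $2$-Wasserstein bias of $O(\eta^{1/4}\sqrt{\log(1/\eta)})$.

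The time the algorithm needs to reach its own, biased, stationary distribution is well understood. See Altschuler and Talwar (2023) for convex losses and Daeijavad and Asoodeh (2026) for non-convex losses. Those results do not bound the bias.

**Contributions.** We show that the bias of PSGLA is $O(\sqrt\eta)$ in total variation, with no logarithmic factor and no regularity assumption on the boundary. This gives the rate $T^{-1/2}(\log T)^{1/2}$ for a constant step size and $T^{-1/2}$ for decreasing step sizes. The rates improve on the general bound above, and also on the special bounds for bounded polyhedra and smooth convex sets. We prove that the first rate is optimal among constant step sizes and that the second is optimal among all deterministic schedules. The main new tool is an explicit boundary layer correction of the Gibbs distribution, which is nearly invariant for the discrete algorithm on any convex body.

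## 2. Setup

### 2.1 Notation and Terminology

The constraint set $\mathcal K\subset\mathbb R^n$ is compact and convex, has diameter $D$, and contains the ball of radius $r>0$ centered at the origin. We write $\Pi$ for the projection onto $\mathcal K$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a vector field $X$, the symbol $\nabla X$ is its Jacobian. The oscillation of a function is $\operatorname{osc}g=\sup g-\inf g$.

Bold letters are random, $\mathcal L(\mathbf x)$ is the law of $\mathbf x$, and $\mu(g)=\int g\,d\mu$. The total variation distance $\mathrm{TV}(\mu,\mu')$ is the supremum of $|\mu(\varphi)-\mu'(\varphi)|$ over measurable $\varphi$ with values in $[0,1]$. On $\mathcal K$, it controls the Wasserstein distances through $W_1\le D\,\mathrm{TV}$ and $W_2\le D\sqrt{\mathrm{TV}}$.

The letter $C$ stands for a positive universal constant that may change from line to line. Inside proofs, $O(t)$ is a quantity of absolute value at most $Ct$.

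Let $\mathbf w$ be a standard Gaussian vector, with dimension determined by context. The heat semigroup is $P_\tau g(x)=\mathbb E[g(x+\sqrt\tau\,\mathbf w)]$. Since $\partial_jP_\tau g(x)=\tau^{-1/2}\mathbb E[g(x+\sqrt\tau\,\mathbf w)\mathbf w_j]$, Bessel's inequality gives

$$
\|\nabla P_\tau g\|\le\tau^{-1/2}\sup|g|,\qquad \|\nabla P_\tau X\|_F\le\tau^{-1/2}\sup\|X\| \tag{1}
$$

for bounded measurable functions $g$ and vector fields $X$.

### 2.2 The Projected Stochastic Gradient Langevin Algorithm

Fix a step size $\eta>0$ and an inverse temperature $\beta>0$. Starting from $\mathbf x_0\in\mathcal K$, the algorithm is

$$
\mathbf x_{k+1}=\Pi\big(\mathbf x_k-\eta\nabla_xf(\mathbf x_k,\mathbf z_k)+h\hat{\mathbf w}_k\big),\qquad h=\sqrt{2\eta/\beta}. \tag{2}
$$

The $\hat{\mathbf w}_k$ are IID standard Gaussian vectors. The data $\mathbf z_k$ take values in a Polish space, and $\nabla_xf$ is jointly measurable.

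The target $\bar\pi$ is the probability measure on $\mathcal K$ with density proportional to $e^{-\beta\bar f}$, where $\bar f$ is the mean loss. We assume that on $\mathcal K$, the gradient $\nabla\bar f$ is $\ell$-Lipschitz and has norm at most $u$. Let $m\in[0,\ell]$ be such that $\bar f(x)+\frac m2\|x\|^2$ is convex on $\mathcal K$. The choice $m=\ell$ is always valid, and $m=0$ is valid for convex losses.

Let $(\mathcal F_k)_{k\ge-1}$ be a complete filtration, independent of the sequence $(\hat{\mathbf w}_k)$. Suppose that $\mathbf x_0$ is $\mathcal F_{-1}$-measurable and that $\mathbf z_k$ is $\mathcal F_k$-measurable. Write $\xi(x,z)=\nabla_xf(x,z)-\nabla\bar f(x)$ for the gradient error. We assume that there are non-negative numbers $v$ and $\theta_j$, with $\Theta=\sum_{j\ge1}\theta_j<\infty$, such that for all $k\ge0$ and $1\le j\le k+1$,

$$
\mathbb E\Big[\sup_{x\in\mathcal K}\mathbb E\big[\|\xi(x,\mathbf z_k)\|^2\mid\mathcal F_{k-1}\big]\Big]\le v^2, \tag{3}
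$$

$$
\mathbb E\Big[\sup_{x\in\mathcal K}\big\|\mathbb E[\xi(x,\mathbf z_k)\mid\mathcal F_{k-j}]\big\|^2\Big]\le\theta_j^2. \tag{4}
$$

The conditional expectations are computed from regular conditional distributions of $\mathbf z_k$. In the two examples below, $\nabla\bar f(x)=\mathbb E[\nabla_xf(x,\mathbf z_0)]$ and $\mathbf x_0$ is independent of the data.

- **IID Data with Bounded Variance:** Here $\Theta=0$ and $v^2=\sup_x\mathbb E\|\xi(x,\mathbf z_0)\|^2$. The $\sigma$-sub-Gaussian setting of Lamperski (2021) is a special case, with $v^2\le n\sigma^2$.
- **$L$-Mixing Data:** Let $\mathbf z_k$ be stationary and square integrable, and let $\nabla_xf$ be $\ell$-Lipschitz in $z$. Suppose that $\mathbf z_k$ is within $L^2$ distance $d_j$ of a variable independent of $\mathcal F_{k-j}$, where $\sum_jd_j<\infty$. This covers the data streams of Zheng and Lamperski (2022). Comparing $\mathbf z_k$ with that variable gives $\theta_j=2\ell d_j$, and we may take $v^2=4\ell^2\mathbb E\|\mathbf z_0\|^2$.

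## 3. Main Results

### 3.1 Convergence of the Law of the Iterates

We first state the upper bound, whose proof is in Subsection 3.4.

**Theorem 1.** *There are positive constants $a$ and $c_1$ such that for every $\eta>0$ and every integer $k\ge0$,*

$$
\mathrm{TV}(\mathcal L(\mathbf x_k),\bar\pi)\le2e^{-\eta ak}\,\mathrm{TV}(\mathcal L(\mathbf x_0),\bar\pi)+c_1\sqrt\eta. \tag{5}
$$

*(a) If $T\ge3$ and $\eta=\frac{\log T}{2aT}$, then*

$$
\mathrm{TV}(\mathcal L(\mathbf x_T),\bar\pi)\le\Big(2+\frac{c_1}{\sqrt{2a}}\Big)T^{-1/2}(\log T)^{1/2}.
$$

*(b) Suppose the algorithm runs in epochs $i=0,1,\dots$, where epoch $i$ has $4^i$ steps of size $3/(4^ia)$. Then for every $T\ge1$,*

$$
\mathrm{TV}(\mathcal L(\mathbf x_T),\bar\pi)\le\Big(3+\frac{18c_1}{\sqrt a}\Big)T^{-1/2}.
$$

*Multiplying the right sides by $D$ gives bounds on $W_1$.*

To describe the constants, set

$$
\Lambda=\beta mD^2,\qquad G=(1+\Lambda)e^{\Lambda/8},\qquad\kappa=\frac{n+\beta uD}{r},\qquad B=\kappa^2+\sqrt n\,\beta\ell+\beta^2(v^2+\Theta^2).
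$$

Also let $\delta=\mathbb P\big(|\mathbf w|>\frac12\sqrt{\Lambda+2}\big)$, with $\mathbf w$ scalar. Standard Gaussian tail bounds give

$$
\frac{e^{-\Lambda/8}}{C\sqrt{1+\Lambda}}\le\delta\le\frac12.
$$

The next statement is proved together with Theorem 1.

**Proposition 2.** *For a universal constant $C_0$, Theorem 1 holds with*

$$
a=\frac{\delta}{\beta D^2},\qquad c_1=\frac{C_0\,GDB}{\sqrt\beta}.
$$

*In particular, the schedule in (b) has total variation error at most $\epsilon$ whenever*

$$
T\ge C(1+\Lambda)^{5/2}e^{3\Lambda/8}D^4B^2\epsilon^{-2}.
$$

In the setting of Lamperski (2021), with the other parameters fixed, this is $O(n^4\epsilon^{-2})$ steps in place of $\tilde O(n^4\epsilon^{-4})$. The dependence on $\beta$ improves as well. That paper has the factor $e^{-D^2\ell\beta/4}$ in the decay rate and $e^{3D^2\ell\beta/4}$ in the bias. Here both coefficients in the exponents become $1/8$.

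The next theorem, proved in Appendix C, shows that the dependence on $\eta$ and $T$ is sharp. For one-dimensional reflected Brownian motion, a discretization error of order $\sqrt\eta$ is classical (Asmussen et al., 1995).

**Theorem 3.** *(a) For every problem satisfying the assumptions of Section 2, there is $\eta_0>0$ such that for all $\eta\le\eta_0$ and $k\ge0$,*

$$
\mathrm{TV}(\mathcal L(\mathbf x_k),\bar\pi)+\mathrm{TV}(\mathcal L(\mathbf x_{k+1}),\bar\pi)\ge\frac{ne^{-\beta uD}}{100D}\sqrt{\frac{2\eta}\beta}.
$$

*(b) Let $n=1$, $\mathcal K=[-\pi,\pi]$, $f=0$, $\mathbf x_0=\pi$, and $T\ge1$. Every deterministic sequence of step sizes gives*

$$
W_1(\mathcal L(\mathbf x_T),\bar\pi)\ge C^{-1}T^{-1/2},
$$

*and every constant step size gives*

$$
W_1(\mathcal L(\mathbf x_T),\bar\pi)\ge C^{-1}T^{-1/2}(\log T)^{1/2}.
$$

*In both cases the step sizes may depend on $T$.*

### 3.2 Application to Optimization and Learning

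The sampling bound also controls the expected loss. The proof is in Appendix D.

**Proposition 4.** *Under the schedule of Theorem 1(b), for all $T\ge1$,*

$$
\mathbb E[\bar f(\mathbf x_T)]\le\min_{\mathcal K}\bar f+uD\Big(3+\frac{18c_1}{\sqrt a}\Big)T^{-1/2}+\frac n\beta\Big(1+\log\max\Big\{1,\frac{\beta uD}n\Big\}\Big).
$$

Making the last term small requires a large $\beta$. When $m>0$, the coefficient of $T^{-1/2}$ grows exponentially with $\beta$.

### 3.3 The Auxiliary Chain and Measure Used for the Main Bound

The proof stays in discrete time. It uses the *mean chain*, which is (2) with $\nabla\bar f$ in place of the stochastic gradient. With $\Gamma(x)=x-\eta\nabla\bar f(x)$, its transition operator is

$$
Qg=\big(P_{h^2}(g\circ\Pi)\big)\circ\Gamma.
$$

Fix a measurable $\varphi:\mathcal K\to[0,1]$ and let $\varphi_j=Q^j\varphi$. As in the weak error method of Talay and Tubaro (1990), we sum one-step errors tested against the functions $\varphi_j$.

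It will suffice to treat step sizes with

$$
hDB\le1/2. \tag{6}
$$

Since $D\ge2r$, we always have $\kappa D\ge2$ and $\beta u\le\kappa/2$. So (6) implies

$$
h\kappa\le1/4,\qquad h\le D/8,\qquad hD\beta\ell\le1/2. \tag{7}
$$

The three lemmas below assume (6). Their proofs occupy Sections 4, 5, and 6.

**Lemma 5.** *For all $k\ge0$, $\operatorname{osc}\varphi_k\le2e^{-\eta ak}$, where $a=\delta/(\beta D^2)$. Moreover, there are numbers $0<\lambda_j\le\lambda_0=1/h$ such that $\varphi_j$ is $\lambda_j$-Lipschitz for $j\ge1$ and*

$$
\sum_{j\ge0}\lambda_j\le CGD/h^2.
$$

**Lemma 6.** *There is a finite signed measure $\nu$ on $\mathcal K$ with the following properties.*

*(i) If $g$ is measurable and $|g|\le1$, then $|\nu(g)-\bar\pi(g)|\le Ch\kappa$ and $|\bar\pi(Qg-g)|\le Ch\kappa$.*

*(ii) If $g$ is $1$-Lipschitz, then $|\nu(Qg-g)|\le Ch^3(\kappa^2+\sqrt n\,\beta\ell)$.*

**Lemma 7.** *For all $k\ge0$, $\big|\mathbb E[\varphi(\mathbf x_k)]-\mathbb E[\varphi_k(\mathbf x_0)]\big|\le CGDBh$.*

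Lemma 6(ii) is the central estimate. One step of the chain started from $\bar\pi$ displaces a mass of order $h$ near the boundary by a distance of order $h$. This error of order $h^2$ is too large to sum over the $h^{-2}$ steps needed for mixing. Replacing $\bar\pi$ by $\nu$ reduces it to order $h^3$.

### 3.4 Proof of Theorem 1 and Proposition 2

Take $C_0\ge3$. If (6) fails, then $c_1\sqrt\eta=C_0GDBh/\sqrt2\ge1$ and (5) is trivial. It is also trivial for $k=0$. So assume (6) and $k\ge1$, and write

$$
\mathbb E[\varphi(\mathbf x_k)]-\bar\pi(\varphi)=\big(\mathbb E[\varphi(\mathbf x_k)]-\mathbb E[\varphi_k(\mathbf x_0)]\big)+\big(\mathbb E[\varphi_k(\mathbf x_0)]-\bar\pi(\varphi_k)\big)+\bar\pi(\varphi_k-\varphi).
$$

The first term is $O(GDBh)$ by Lemma 7. By Lemma 5, the second has absolute value at most $2e^{-\eta ak}\mathrm{TV}(\mathcal L(\mathbf x_0),\bar\pi)$. The third equals

$$
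\bar\pi(Q\varphi-\varphi)+(\bar\pi-\nu)(\varphi_k-\varphi_1)+\sum_{j=1}^{k-1}\nu(Q\varphi_j-\varphi_j).
$$

By Lemmas 5 and 6, its absolute value is at most $Ch\kappa+Ch^3B\sum_j\lambda_j$. This is $O(GDBh)$ because $\kappa\le DB$. Taking the supremum over $\varphi$ proves (5) with the stated constants. Substituting the step size gives (a).

For (b), consider an epoch that starts at time $k_0$. By independence, (3) and (4) hold for the shifted data and the filtration $\mathcal F_{k_0+j}\vee\sigma(\hat{\mathbf w}_0,\dots,\hat{\mathbf w}_{k_0-1})$, $j\ge-1$. So (5) applies within each epoch.

Let $d_i$ be the total variation error at the start of epoch $i$, and let $b=c_1\sqrt{3/a}$. Since $2e^{-3}\le1/4$, we have $d_{i+1}\le d_i/4+2^{-i}b$. Induction gives $d_i\le(1+4b)2^{-i}$. If $\mathbf x_T$ is produced during epoch $i$, its error is therefore at most

$$
2d_i+2^{-i}b\le(2+9b)2^{-i}.
$$

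In that case $T\le\frac43\,4^i$, so $2^{-i}\le2/\sqrt{3T}$. This proves (b). The step count in Proposition 2 follows from $c_1^2/a=C_0^2G^2D^4B^2/\delta\ge1$. ∎

## 4. Contractions for the Mean Chain

This section proves Lemma 5. The two-point estimate used here is known: it is the total variation case of Theorem 2 of Daeijavad and Asoodeh (2026). We include a short proof by reflection, in the spirit of Eberle (2016) and Durmus and Moulines (2019).

**Proof of Lemma 5.** By (7), $\eta\ell=\beta\ell h^2/2\le1/32$. The Jacobian of $\Gamma$ is almost everywhere symmetric, with eigenvalues in $[1-\eta\ell,1+\eta m]$. Hence $\Gamma$ is $\gamma$-Lipschitz on $\mathcal K$, where $\gamma=e^{\eta m}$.

For $\sigma\ge0$, let $\omega_\sigma(d)=\mathbb E[\operatorname{sign}(d+2\sigma\mathbf w)]$. This function is odd and non-decreasing. For $\sigma>0$ and $d\ge0$,

$$
\omega_\sigma(d)=\mathbb P\Big(|\mathbf w|<\frac d{2\sigma}\Big)\le\frac d{\sqrt{2\pi}\,\sigma}.
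$$

Say that $g$ has modulus $\omega_\sigma$ if $|g(x)-g(y)|\le\omega_\sigma(\|x-y\|)$ for all $x,y$. In particular, $\varphi$ has modulus $\omega_0$.

Suppose that $g:\mathbb R^n\to\mathbb R$ is measurable with modulus $\omega_\sigma$, and let $x\ne y$. Let $z'$ be the mirror image of $z$ in the hyperplane bisecting $x$ and $y$. Let $t(z)$ be the signed distance to this hyperplane, positive on the side of $x$. If $\mathsf k$ is the density of $h\mathbf w$, then

$$
P_{h^2}g(x)-P_{h^2}g(y)=\int_{t(z)>0}\big(g(z)-g(z')\big)\big(\mathsf k(z-x)-\mathsf k(z-y)\big)\,dz.
$$

The second factor is positive, and the first has absolute value at most $\omega_\sigma(2t(z))$. Since $\omega_\sigma$ is odd, the absolute value of the integral is at most

$$
\int_{\mathbb R^n}\omega_\sigma(2t(z))\,\mathsf k(z-x)\,dz=\omega_{\sqrt{\sigma^2+h^2}}(\|x-y\|).
$$

Composition with $\Pi$ preserves a modulus, and composition with $\Gamma$ turns $\omega_\sigma$ into $\omega_{\sigma/\gamma}$. By induction, $\varphi_j$ has modulus $\omega_{\sigma_j}$, where

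$$
\sigma_j^2=h^2\sum_{i=1}^j\gamma^{-2i}\ge\frac{h^2}{\gamma^2}\int_0^je^{-2\eta mt}\,dt\ge\frac{h^2j}{\gamma^2(1+2\eta mj)}.
$$

Thus for $j\ge1$,

$$
\sigma_j^{-2}\le\gamma^2\Big(\beta m+\frac1{h^2j}\Big). \tag{8}
$$

Let $H=\lceil D^2/h^2\rceil\le2D^2/h^2$. By (7), $\beta mh^2\le1/16$ and $\beta mh^2\Lambda\le1/4$. Since $\gamma^2\le1+2\beta mh^2$, (8) gives $D^2/\sigma_H^2\le\Lambda+2$.

It follows that $Q^H$ multiplies the oscillation of any bounded measurable function by at most $1-\delta$. Also, $Q$ never increases oscillation. Therefore

$$
\operatorname{osc}\varphi_k\le(1-\delta)^{k/H-1}\le2e^{-\delta k/H}\le2e^{-\eta ak}.
$$

Now write $j=lH+i$ with $l\ge0$ and $1\le i\le H$. Applying the modulus bound to $Q^i\varphi_{lH}$ shows that $\varphi_j$ is Lipschitz with constant

$$
\lambda_j=\frac{(1-\delta)^l}{\sqrt{2\pi}\,\sigma_i}\le\frac\gamma{\sqrt{2\pi}\,h}\le\frac1h.
$$

Finally, (8) gives

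$$
\sum_{j\ge0}\lambda_j\le\frac1h+\frac C\delta\Big(H\sqrt{\beta m}+\frac{\sqrt H}h\Big)\le\frac{CD\sqrt{1+\Lambda}}{\delta h^2}\le\frac{CGD}{h^2}.\qquad∎
$$

## 5. A Boundary Layer Argument for Approximate Invariance

This section proves Lemma 6. On a half-line, the projected Gaussian random walk has an exactly invariant profile. We place this profile along the boundary of $\mathcal K$ by composing it with the signed distance function. The error is governed by the Hessian of that function. The Hessian can be singular, but convexity bounds it by its trace, and the integral of the trace is controlled by the growth of surface area.

Corrected reference laws and stationary residuals have recently been used for unconstrained Langevin methods (Chen et al., 2026; Xin and Zhang, 2026). The correction here is designed for the projection.

**Rescaling.** In this section and in Appendix B, we divide all lengths by $h$. We keep the names $\mathcal K$, $D$, $r$, $\Pi$, $\Gamma$, $Q$, and $\bar\pi$ for the rescaled objects. Set

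$$
V(x)=\beta\bar f(hx),\qquad L=h\beta u,\qquad M=h^2\beta\ell,\qquad\hat\kappa=h\kappa.
$$

Then $\|\nabla V\|\le L$ and $\nabla V$ is $M$-Lipschitz on $\mathcal K$. In the new units,

$$
\Gamma(x)=x-\tfrac12\nabla V(x),\qquad Qg=\big(P_1(g\circ\Pi)\big)\circ\Gamma,\qquad2L\le\hat\kappa=\frac{n+LD}r\le\frac14.
$$

A $1$-Lipschitz function becomes $h$-Lipschitz. So we must prove Lemma 6 with right sides $C\hat\kappa$ in (i) and $C(\hat\kappa^2+\sqrt nM)$ in (ii).

Extend the density of $\bar\pi$ to $\mathbb R^n$ by $p=e^{-V\circ\Pi}/\int_{\mathcal K}e^{-V}$. This function is bounded and $\log p$ is $L$-Lipschitz, so $\|\nabla p\|\le Lp$ almost everywhere. Integrals with no stated domain or measure are Lebesgue integrals over $\mathbb R^n$.

The signed distance to $\partial\mathcal K$, negative inside $\mathcal K$, is

$$
s(x)=\max_{\|e\|=1}\Big(e^\top x-\max_{y\in\mathcal K}e^\top y\Big).
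$$

It is convex and $1$-Lipschitz, and $N=\nabla s$ is a unit vector almost everywhere. Let $s_i$ be the convolution of $s$ with a smooth probability density supported in the ball of radius $1/i$, and let $N_i=\nabla s_i$. Then $\|N_i\|\le1$ and $N_i\to N$ almost everywhere. Each Hessian $\nabla^2s_i$ is bounded and positive semidefinite, so

$$
\|\nabla^2s_i\|_F\le\Delta s_i. \tag{9}
$$

All integrations by parts over $\mathbb R^n$ below involve Lipschitz functions whose products decay exponentially. They produce no boundary terms.

We need three supporting lemmas. The first, proved in Appendix A, supplies the half-line profile. The other two are proved in Appendix B.

**Lemma 8.** *There is a smooth function $R:\mathbb R\to\mathbb R$ such that $\rho=-R'$ and $F(t)=R(t)\mathbb 1(t>0)$ satisfy*

$$
P_1F=-\frac12\int_0^1P_\tau\rho'\,d\tau, \tag{10}
$$

$$
|F(t)|+|\rho(t)-\mathbb 1(t\le0)|+|\rho'(t)|\le Ce^{-2|t|}. \tag{11}
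$$

**Lemma 9.** *With $\mathcal H^{n-1}$ denoting surface measure,*

$$
\int_{\partial\mathcal K}p\,d\mathcal H^{n-1}\le\hat\kappa,\qquad\int e^{-|s|}p\le4\hat\kappa,\qquad\limsup_{i\to\infty}\int e^{-|s|}(\Delta s_i+L)\,p\le20\hat\kappa^2.
$$

**Lemma 10.** *Let $X$ be a measurable vector field on $\mathbb R^n$ with $\|X\|\le1$. Let $b:\mathbb R\to\mathbb R$ be measurable with $|b(t)|\le e^{-|t|}$. Then for $0<\tau\le1$,*

$$
\int b(s)\,(P_\tau X)^\top N\,p=\int(P_\tau b)(s)\,X^\top N\,p+O(\hat\kappa^2).
$$

Lemma 10 exchanges the $n$-dimensional heat semigroup for the one-dimensional one. This lets us apply (10) on a boundary that is not flat.

**Proof of Lemma 6.** Define

$$
q=\rho(s)\,p,\qquad\nu(g)=\int(g\circ\Pi)\,q.
$$

By (11) and Lemma 9,

$$
\int|q-p\mathbb 1_{\mathcal K}|\le C\hat\kappa. \tag{12}
$$

This proves the first bound in (i). For the remaining bounds, set $\phi=g\circ\Pi$ and $\psi=P_1\phi$, so that $Qg=\psi\circ\Gamma$.

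Suppose that $|g|\le1$. By (1), $|\psi\circ\Gamma-\psi|\le L/2$ on $\mathcal K$. The divergence theorem, (1), and Lemma 9 give

$$
\Big|\frac d{d\tau}\int_{\mathcal K}(P_\tau\phi)\,p\Big|=\frac12\Big|\int_{\mathcal K}(\Delta P_\tau\phi)\,p\Big|\le\frac{\hat\kappa+L}{2\sqrt\tau}.
$$

Since $P_\tau\phi\to\phi$ almost everywhere as $\tau\downarrow0$, integration shows that $|\bar\pi(\psi-\phi)|\le\hat\kappa+L$. This completes (i).

Now let $g$ be $1$-Lipschitz. Put $X=\nabla\phi$, so that $\|X\|\le1$ almost everywhere and $\nabla P_\tau\phi=P_\tau X$. Define

$$
\Psi(\tau)=\int_{\mathcal K}(P_\tau X)^\top\nabla p.
$$

We split the one-step error into the effects of the gradient step, the projection, and the noise:

$$
\nu(Qg-g)=\underbrace{\int(\psi\circ\Gamma\circ\Pi-\psi\circ\Pi)\,q}_{I_1}+\underbrace{\int(\psi\circ\Pi-\psi)\,q}_{I_2}+\underbrace{\int(\psi-\phi)\,q}_{I_3}.
$$

*The gradient step.* The factor multiplying $q$ in $I_1$ is bounded by $L/2$. By (12), replacing $q$ with $p\mathbb 1_{\mathcal K}$ costs $O(L\hat\kappa)$. By (1), $\|\nabla^2\psi\|_F\le1$. So on $\mathcal K$, Taylor's theorem gives

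$$
\psi\circ\Gamma-\psi=-\tfrac12(P_1X)^\top\nabla V+O(L^2).
$$

Since $\nabla p=-p\nabla V$ inside $\mathcal K$, we obtain

$$
I_1=\tfrac12\Psi(1)+O(\hat\kappa^2). \tag{13}
$$

*The projection.* Let $\chi=\psi-\psi\circ\Pi$. This function is Lipschitz, vanishes on $\mathcal K$, and satisfies $|\chi|\le s$ outside $\mathcal K$. Outside $\mathcal K$, the map $\Pi$ is constant in the direction $N$. Hence $N^\top\nabla\chi=N^\top P_1X$ almost everywhere there.

Use $-\rho(s)=N^\top\nabla[R(s)]$ and integrate by parts:

$$
\begin{aligned}
I_2&=\lim_{i\to\infty}\int\chi\,p\,N_i^\top\nabla[R(s)]\\
&=-\lim_{i\to\infty}\int F(s)\Big(p\,N_i^\top\nabla\chi+\chi\big(p\,\Delta s_i+N_i^\top\nabla p\big)\Big).
\end{aligned}
$$

We replaced $R$ by $F$ because $\chi$ and $\nabla\chi$ vanish almost everywhere on $\mathcal K$. By (11), $|F(s)\chi|\le Ce^{-|s|}$. So Lemma 9 shows that the terms with the factor $\chi$ contribute $O(\hat\kappa^2)$. Applying Lemma 10 to the remaining term gives

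$$
I_2=-\int F(s)(P_1X)^\top N\,p+O(\hat\kappa^2)=-\int(P_1F)(s)\,X^\top N\,p+O(\hat\kappa^2). \tag{14}
$$

*The noise.* The heat equation and an integration by parts give

$$
I_3=-\frac12\int_0^1\int(P_\tau X)^\top\big(\rho'(s)N\,p+\rho(s)\nabla p\big)\,d\tau.
$$

For the term containing $\rho'$, apply Lemma 10 and then (10). In the other term, (12) lets us replace $\rho(s)$ with $\mathbb 1_{\mathcal K}$ at a cost of $O(L\hat\kappa)$. The result is

$$
I_3=\int(P_1F)(s)\,X^\top N\,p-\frac12\int_0^1\Psi(\tau)\,d\tau+O(\hat\kappa^2). \tag{15}
$$

*Adding the terms.* The integrals containing $P_1F$ in (14) and (15) cancel. Together with (13), this leaves

$$
\nu(Qg-g)=\frac12\int_0^1\big(\Psi(1)-\Psi(\tau)\big)\,d\tau+O(\hat\kappa^2).
$$

On $\mathcal K$, the field $\nabla p=-p\nabla V$ is Lipschitz, with $\|\nabla^2p\|_F\le(L^2+\sqrt nM)p$ almost everywhere. The divergence theorem, (1), and Lemma 9 now give

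$$
2|\Psi'(\tau)|=\Big|\int_{\mathcal K}(\Delta P_\tau X)^\top\nabla p\Big|\le\tau^{-1/2}\big(L\hat\kappa+L^2+\sqrt nM\big).
$$

Thus $|\Psi(1)-\Psi(\tau)|\le C(\hat\kappa^2+\sqrt nM)$ for all $\tau\in(0,1]$, which proves (ii). ∎

## 6. Averaging Out the External Variables

It remains to compare the algorithm with the mean chain. After Gaussian smoothing, a centered gradient error has only a second-order effect. Ni et al. (2026) use this fact for bounded IID errors. To handle dependence, we use processes that switch dynamics at a fixed time, a device used for a different purpose by Chau et al. (2021) and Lamperski (2021).

**Proof of Lemma 7.** Let $\boldsymbol\xi_i=\xi(\mathbf x_i,\mathbf z_i)$ and $\mathcal G_l=\mathcal F_l\vee\sigma(\hat{\mathbf w}_0,\hat{\mathbf w}_1,\dots)$. By independence, $\mathbf z_i$ has the same conditional law given $\mathcal G_l$ as given $\mathcal F_l$. So (3) implies that $\mathbb E\|\xi(\mathbf y,\mathbf z_i)\|^2\le v^2$ for every $\mathcal G_{i-1}$-measurable $\mathbf y\in\mathcal K$. In particular, $\mathbb E\|\boldsymbol\xi_i\|^2\le v^2$.

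We first show that for every measurable $Y:\mathcal K\to\mathbb R^n$ with $\|Y\|\le1$,

$$
\big|\mathbb E[Y(\mathbf x_i)^\top\boldsymbol\xi_i]\big|\le\theta_{i+1}+\frac{\eta v\Theta}h. \tag{16}
$$

For $0\le l\le i$, start from $\mathbf x_l$ and run the mean chain with the noises $\hat{\mathbf w}_l,\dots,\hat{\mathbf w}_{i-1}$. Call the result $\mathbf x_i^l$. This point is $\mathcal G_{l-1}$-measurable, and $\mathbf x_i^i=\mathbf x_i$. Set

$$
\mu_l=\mathbb E\big[Y(\mathbf x_i^l)^\top\xi(\mathbf x_i^l,\mathbf z_i)\big].
$$

For $-1\le l<i$, define the random function $\boldsymbol\zeta_l(x)=Y(x)^\top\mathbb E[\xi(x,\mathbf z_i)\mid\mathcal F_l]$. By (4), $\mathbb E[\sup|\boldsymbol\zeta_l|^2]\le\theta_{i-l}^2$.

Conditioning on $\mathcal G_{-1}$ gives $|\mu_0|\le\theta_{i+1}$. For $0\le l<i$, conditioning on $\mathcal G_l$ gives

$$
\mu_{l+1}-\mu_l=\mathbb E\big[\boldsymbol\zeta_l(\mathbf x_i^{l+1})-\boldsymbol\zeta_l(\mathbf x_i^l)\big].
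$$

Now condition on $\mathcal F_l\vee\sigma(\hat{\mathbf w}_0,\dots,\hat{\mathbf w}_{l-1})$, which fixes $\boldsymbol\zeta_l$, $\mathbf x_l$, and $\boldsymbol\xi_l$. With $\mathbf g=(Q^{i-l-1}\boldsymbol\zeta_l)\circ\Pi$, the conditional expectation of the difference is

$$
(P_{h^2}\mathbf g)\big(\Gamma(\mathbf x_l)-\eta\boldsymbol\xi_l\big)-(P_{h^2}\mathbf g)\big(\Gamma(\mathbf x_l)\big).
$$

By (1), its absolute value is at most $\eta h^{-1}\|\boldsymbol\xi_l\|\sup|\boldsymbol\zeta_l|$. The Cauchy–Schwarz inequality gives $|\mu_{l+1}-\mu_l|\le\eta v\theta_{i-l}/h$. Summing over $l$ proves (16).

Next let $\psi_j=P_{h^2}(\varphi_j\circ\Pi)$. Then

$$
\|\nabla\psi_j\|\le\lambda_j,\qquad\|\nabla^2\psi_j\|_F\le\lambda_j/h.
$$

For $j\ge1$, these bounds follow from Lemma 5 and (1). For $j=0$, apply (1) to $\varphi\circ\Pi-\frac12$, and use $P_{h^2}=P_{h^2/2}P_{h^2/2}$ for the Hessian.

For $0\le i<k$ and $j=k-1-i$, Taylor's theorem gives

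$$
\begin{aligned}
\mathbb E[\varphi_j(\mathbf x_{i+1})-\varphi_{j+1}(\mathbf x_i)]&=\mathbb E\big[\psi_j(\Gamma(\mathbf x_i)-\eta\boldsymbol\xi_i)-\psi_j(\Gamma(\mathbf x_i))\big]\\
&=-\eta\,\mathbb E\big[\nabla\psi_j(\Gamma(\mathbf x_i))^\top\boldsymbol\xi_i\big]+O(\eta^2v^2\lambda_j/h).
\end{aligned}
$$

Apply (16) with $Y=\lambda_j^{-1}(\nabla\psi_j)\circ\Gamma$ and sum over $i$. The left side telescopes. Using $\lambda_j\le1/h$ and $\eta=\beta h^2/2$, we get

$$
\begin{aligned}
\big|\mathbb E[\varphi(\mathbf x_k)]-\mathbb E[\varphi_k(\mathbf x_0)]\big|&\le\frac{\eta\Theta}h+\frac{C\eta^2(v\Theta+v^2)}h\sum_{j\ge0}\lambda_j\\
&\le\beta\Theta h+CGD\beta^2(v^2+\Theta^2)h.
\end{aligned}
$$

Since $D\sqrt B\ge2$, we have $\beta\Theta\le\sqrt B\le DB$, and the lemma follows. ∎

## 7. Conclusions and Future Work

On every convex body, the total variation bias of PSGLA is of order $\sqrt\eta$. The best worst-case rate of the algorithm is $T^{-1/2}(\log T)^{1/2}$ with a constant step size and $T^{-1/2}$ with a deterministic schedule. Both rates are the same in total variation and in $1$-Wasserstein distance. Corners, heavy-tailed gradient noise with finite variance, and summable data dependence do not change them.

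The dependence on dimension is not settled: our upper bound on the bias is quadratic in $n$, while the lower bound is linear. The proof also uses both compactness and convexity of $\mathcal K$. It therefore does not cover the unbounded polyhedra of Zheng and Lamperski (2022) or the non-convex domains of Ni et al. (2026). Finally, the lower bounds concern the projection rule (2) only, and other treatments of the boundary may converge faster.

## Appendix A. The Half-Line Profile

The function $R$ solves a classical Wiener–Hopf equation (Spitzer, 1957). We construct it directly and derive the decay that we need.

**Proof of Lemma 8.** Let $R_0(t)=\max\{-t,0\}$, and consider the order-preserving operator

$$
(\mathcal Ag)(t)=\mathbb E\big[g(t+\mathbf w)\mathbb 1(t+\mathbf w\le0)\big].
$$

Jensen's inequality gives $\mathcal AR_0=P_1R_0\ge R_0$.

For $y\ge0$, the mean excess $\mathbb E[\mathbf w-y\mid\mathbf w>y]$ is decreasing in $y$, so it is at most $\sqrt{2/\pi}<1$. Hence for $t\le0$,

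$$
\mathcal A(R_0+1)(t)=1-t-\mathbb E\big[(1-t-\mathbf w)\mathbb 1(t+\mathbf w>0)\big]\le1-t.
$$

For $t>0$, the same fact gives

$$
\mathcal A(R_0+1)(t)\le2\,\mathbb P(\mathbf w>t)\le e^{-t^2/2}.
$$

So $\mathcal A(R_0+1)\le R_0+1$. The iterates $\mathcal A^jR_0$ therefore increase to a function $R$ with

$$
R=\mathcal AR=P_1(R-F),\qquad R_0\le R\le R_0+1,\qquad0\le F(t)\le e^{-t^2/2}.
$$

In particular, $R$ is smooth and is a tempered distribution. Its Fourier transform satisfies $(1-e^{-\omega^2/2})\hat R=-e^{-\omega^2/2}\hat F$. Multiply by $-\omega^2/(1-e^{-\omega^2/2})$, which is smooth and has polynomially bounded derivatives. This gives

$$
\widehat{R''}(\omega)=\frac{\omega^2}{e^{\omega^2/2}-1}\,\hat F(\omega).
$$

The function $\hat F$ is entire and is bounded on the strip $|\operatorname{Im}\omega|\le2$. The fraction has a removable singularity at $0$, and its poles satisfy $|\operatorname{Im}\omega|\ge\sqrt{2\pi}>2$. On the strip, it decays at a Gaussian rate in $\operatorname{Re}\omega$. Shifting the contour of the inverse transform to $\operatorname{Im}\omega=\pm2$ gives $|R''(t)|\le Ce^{-2|t|}$.

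Thus $R'$ has limits at $\pm\infty$ and approaches them at the same exponential rate. Since $R-R_0$ is bounded, the limits are $-1$ at $-\infty$ and $0$ at $+\infty$. This proves (11). Finally,

$$
P_1F=P_1R-R=\frac12\int_0^1P_\tau R''\,d\tau,
$$

which is (10). ∎

## Appendix B. Proofs of Supporting Lemmas

This appendix uses the rescaled notation of Section 5.

**Proof of Lemma 9.** Let $\mathcal K_t=\{s\le t\}$ and $S(t)=\int_{\{s=t\}}p\,d\mathcal H^{n-1}$. By the coarea formula, $\int b(s)p=\int_{\mathbb R}b(t)S(t)\,dt$ for measurable $b\ge0$.

We have $s(0)\le-r$. So for $t\ge-r/2$, the set $\mathcal K_t$ is a convex body with boundary $\{s=t\}$. It lies between the centered balls of radii $r+t$ and $D+\max\{t,0\}$.

For $-r/2\le t\le0$, apply the divergence theorem to the field $p(x)x$ on $\mathcal K_t$. This gives

$$
(r+t)S(t)\le\int_{\mathcal K_t}\big(np+x^\top\nabla p\big)\le n+LD=r\hat\kappa.
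$$

Hence $S(0)\le\hat\kappa$, which is the first claim, and $S\le2\hat\kappa$ on $[-r/2,0]$.

Next we show that

$$
S(t')\le e^{2\hat\kappa(t'-t)}S(t)\qquad\text{for }-r/2\le t\le t'. \tag{17}
$$

Let $\lambda=(r+t')/(r+t)$. If $s(y)\le t'$, then convexity gives

$$
s(y/\lambda)\le t'/\lambda-(1-1/\lambda)r=t.
$$

So $\mathcal K_{t'}\subset\lambda\mathcal K_t$. For $x\in\partial\mathcal K_t$, let $\Phi(x)$ be the projection of $\lambda x$ onto $\mathcal K_{t'}$. The map $\Phi$ is $\lambda$-Lipschitz. Its image is $\partial\mathcal K_{t'}$, because every outward normal ray from $\partial\mathcal K_{t'}$ meets $\partial(\lambda\mathcal K_t)$. Since $x\in\mathcal K_{t'}$,

$$
\|\Phi(x)-x\|\le(\lambda-1)\|x\|\le(t'-t)\frac{D+\max\{t,0\}}{r+t}\le\frac{2D(t'-t)}r.
$$

A $\lambda$-Lipschitz map multiplies $\mathcal H^{n-1}$ by at most $\lambda^{n-1}$, and $\log p$ is $L$-Lipschitz. Therefore

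$$
S(t')\le\lambda^{n-1}e^{2LD(t'-t)/r}S(t).
$$

Now (17) follows from $\lambda\le e^{2(t'-t)/r}$. In particular, $S(t)\le\hat\kappa e^{t/2}$ for $t\ge0$.

For the second claim, note that $\bar\pi(s>-t)\le2\hat\kappa t$ for all $t>0$. For $t\le r/2$ this follows from $S\le2\hat\kappa$. For larger $t$ it holds because $r\hat\kappa\ge1$. Thus

$$
\int e^{-|s|}p=\int_0^\infty e^{-t}\big(\bar\pi(s>-t)+S(t)\big)\,dt\le4\hat\kappa.
$$

For the third claim, integrate by parts and use dominated convergence:

$$
\begin{aligned}
\lim_{i\to\infty}\int e^{-|s|}p\,\Delta s_i&=\int e^{-|s|}\big(\operatorname{sign}(s)\,p-N^\top\nabla p\big)\\
&\le\int_0^\infty e^{-t}\big(S(t)-S(-t)\big)\,dt+4L\hat\kappa.
\end{aligned}
$$

We have $S(t)-S(-t)\le4\hat\kappa tS(t)$. For $t\le r/2$ this follows from (17), and for larger $t$ it holds because $4\hat\kappa t\ge1$. The last integral is therefore at most

$$
4\hat\kappa^2\int_0^\infty te^{-t/2}\,dt=16\hat\kappa^2.
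$$

Adding $L\int e^{-|s|}p\le4L\hat\kappa$ and using $L\le\hat\kappa/2$ finishes the proof. ∎

**Proof of Lemma 10.** For $0\le t\le\tau$, set

$$
\alpha=P_tb,\qquad Y=P_{\tau-t}X,\qquad J(t)=\int\alpha(s)\,Y^\top N\,p.
$$

We must show that $J(\tau)-J(0)=O(\hat\kappa^2)$. For $0<t<\tau$, differentiation of the Gaussian kernel and (1) give

$$
|\alpha^{(j)}(y)|\le Ct^{-j/2}e^{-|y|}\ \ (j=0,1,2),\qquad\|Y\|\le1,\qquad\|\nabla Y\|_F\le(\tau-t)^{-1/2}. \tag{18}
$$

The heat semigroup converges almost everywhere at time zero. By the coarea formula, preimages of null sets under $s$ are null. So dominated convergence shows that $J$ is continuous on $[0,\tau]$. On $(0,\tau)$ it is differentiable, with

$$
2J'(t)=\int\big(\alpha''(s)Y-\alpha(s)\Delta Y\big)^\top N\,p=\lim_{i\to\infty}(U_i+U_i'),
$$

where

$$
U_i=\int(Y^\top N_i)\,N_i^\top\nabla[\alpha'(s)]\,p,\qquad U_i'=-\int\alpha(s)\,(\Delta Y)^\top N_i\,p.
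$$

Here we used $\nabla[\alpha'(s)]=\alpha''(s)N$ and $N_i^\top N\to1$ almost everywhere. Integrating each expression by parts gives

$$
\begin{aligned}
U_i&=-\int\alpha'(s)\,N_i^\top(\nabla Y)N_i\,p-\int\alpha'(s)\Big(Y^\top(\nabla^2s_i)N_i\,p+(Y^\top N_i)\big(p\,\Delta s_i+N_i^\top\nabla p\big)\Big),\\
U_i'&=\int\alpha'(s)\,N_i^\top(\nabla Y)N\,p+\int\alpha(s)\Big(\operatorname{tr}\big((\nabla Y)\nabla^2s_i\big)\,p+N_i^\top(\nabla Y)\nabla p\Big).
\end{aligned}
$$

The first integrals in the two lines cancel as $i\to\infty$. By (9), the sum of the other two is bounded in absolute value by

$$
\int\big(2|\alpha'(s)|+|\alpha(s)|\,\|\nabla Y\|_F\big)(\Delta s_i+L)\,p.
$$

So (18) and Lemma 9 give

$$
|J'(t)|\le C\hat\kappa^2\big(t^{-1/2}+(\tau-t)^{-1/2}\big).
$$

Integrating over $t\in(0,\tau)$ proves the lemma. ∎

## Appendix C. Lower Bounds

**Proof of Theorem 3(a).** Let $d_k=\mathrm{TV}(\mathcal L(\mathbf x_k),\bar\pi)$ and assume $h<r$. Let $A$ be the set of points of $\mathcal K$ at distance less than $h$ from $\partial\mathcal K$.

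If $x\in\mathcal K\setminus A$, then the closed ball of radius $h$ around $x$ lies in $\mathcal K$. So $\|x\|\le D-h$, and that ball contains $x/(1-h/D)$. Hence $\mathcal K\setminus A\subset(1-h/D)\mathcal K$. Since $\operatorname{osc}\bar f\le uD$,

$$
\bar\pi(A)\ge e^{-\beta uD}\big(1-(1-h/D)^n\big).
$$

Suppose that $\mathbf x_k\in A$ and $\eta\|\nabla_xf(\mathbf x_k,\mathbf z_k)\|\le h$. Let $e$ be an outward unit normal at a boundary point nearest to $\mathbf x_k$. If $e^\top\hat{\mathbf w}_k>2$, then the argument of $\Pi$ in (2) lies outside $\mathcal K$, so $\mathbf x_{k+1}\in\partial\mathcal K$. Given $\mathbf x_k$ and $\mathbf z_k$, this has probability greater than $1/50$.

Since $\bar\pi(\partial\mathcal K)=0$, Markov's inequality yields

$$
d_{k+1}\ge\mathbb P(\mathbf x_{k+1}\in\partial\mathcal K)\ge\frac1{50}\Big(\bar\pi(A)-d_k-\frac{\beta^2h^2(u+v)^2}4\Big).
$$

As $h\to0$, the lower bound on $\bar\pi(A)$ is asymptotic to $e^{-\beta uD}nh/D$, while the last term is quadratic in $h$. The claim follows. ∎

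**Proof of Theorem 3(b).** Let $\eta_k$ be the step sizes, and set

$$
h_k=\sqrt{2\eta_k/\beta},\qquad\bar h_k=\min\{h_k,1\},\qquad\mathbf y_k=\mathbf x_k+h_k\hat{\mathbf w}_k,\qquad\mu_k=-\mathbb E[\cos\mathbf x_k].
$$

The cosine is $1$-Lipschitz and has mean zero under $\bar\pi$. So $W_1(\mathcal L(\mathbf x_T),\bar\pi)\ge\mu_T$. We have $\mu_0=1$ and

$$
\mu_{k+1}=e^{-h_k^2/2}\mu_k+b_k,\qquad b_k=\mathbb E\big[(1+\cos\mathbf y_k)\mathbb 1(|\mathbf y_k|>\pi)\big].
$$

We will show that $b_k\ge\bar h_k^3/C$. Let $d(y)$ be the distance from $y$ to $\pi+2\pi\mathbb Z$. Given $\mathbf x_k$, the variable $d(\mathbf y_k)$ has the law of reflected Brownian motion on $[0,\pi]$, started at $d(\mathbf x_k)$ and run for time $h_k^2$. This transition preserves the uniform law. It also preserves stochastic order, as one sees by coupling two paths once they meet. Since $d(\mathbf x_0)=0$ and $d(\mathbf x_{k+1})\le d(\mathbf y_k)$, induction gives

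$$
\mathbb P(d(\mathbf x_k)\le t)\ge t/\pi\qquad\text{for }0\le t\le\pi.
$$

Suppose that $h_k\le1$. With probability at least $h_k/\pi$, the point $\mathbf x_k$ is within $h_k$ of an endpoint. With conditional probability at least $\mathbb P(2\le\mathbf w\le3)$, the step then overshoots that endpoint by an amount in $[h_k,3h_k]$. On this event, $1+\cos\mathbf y_k\ge1-\cos h_k\ge h_k^2/3$. Thus $b_k\ge h_k^3/C$.

For $h_k>1$, consider the function

$$
(x,h)\mapsto\mathbb E\big[(1+\cos(x+h\mathbf w))\mathbb 1(|x+h\mathbf w|>\pi)\big].
$$

It is continuous and positive on $\mathcal K\times[1,\infty)$, and it tends to $1$ uniformly in $x$ as $h\to\infty$. So $b_k\ge1/C$ in this case.

Let $t_k=\sum_{j=k}^{T-1}h_j^2$. Unrolling the recursion gives

$$
\mu_T\ge e^{-t_0/2}+\frac1C\sum_{k=0}^{T-1}e^{-t_{k+1}/2}\,\bar h_k^3.
$$

If $t_0\le1$, the first term proves both claims. Otherwise, let $k_0$ be the largest index with $t_{k_0}>1$. Then $t_{k+1}\le1$ for $k\ge k_0$, and Hölder's inequality gives

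$$
1\le\sum_{k=k_0}^{T-1}\bar h_k^2\le T^{1/3}\Big(\sum_{k=k_0}^{T-1}\bar h_k^3\Big)^{2/3}.
$$

Hence $\mu_T\ge T^{-1/2}/C$.

If $h_k=h$ for all $k$, the same estimates give $\mu_T\ge e^{-Th^2/2}+\min\{h,1\}/C$. When $Th^2\le\frac12\log T$, the first term is at least $T^{-1/4}\ge T^{-1/2}(\log T)^{1/2}$. Otherwise, the second term is at least $T^{-1/2}(\log T)^{1/2}/C$. ∎

## Appendix D. Near-Optimality of Gibbs Distributions

**Proof of Proposition 4.** As in Lamperski (2021), we compare $\bar\pi$ with the uniform law. Let $x^\star$ minimize $\bar f$ on $\mathcal K$, and set

$$
g=\beta\big(\bar f-\bar f(x^\star)\big),\qquad Z=\frac1{\operatorname{vol}(\mathcal K)}\int_{\mathcal K}e^{-g}.
$$

The Kullback–Leibler divergence of $\bar\pi$ from the uniform law is $-\bar\pi(g)-\log Z$. It is non-negative, so $\bar\pi(g)\le-\log Z$.

For $0<\lambda\le1$, restricting the integral to $x^\star+\lambda(\mathcal K-x^\star)$ gives $Z\ge\lambda^ne^{-\lambda\beta uD}$. Choosing $1/\lambda=\max\{1,\beta uD/n\}$ yields

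$$
\bar\pi(\bar f)-\bar f(x^\star)\le\frac n\beta\Big(1+\log\max\Big\{1,\frac{\beta uD}n\Big\}\Big).
$$

Since $\operatorname{osc}\bar f\le uD$, we also have $\mathbb E[\bar f(\mathbf x_T)]\le\bar\pi(\bar f)+uD\,\mathrm{TV}(\mathcal L(\mathbf x_T),\bar\pi)$. Theorem 1(b) completes the proof. ∎
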